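# Exact Unlearning of Features and Labels in Time Proportional to the Edit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A request to unlearn a feature changes a small part of the training matrix, yet it may touch every record. Methods that process each touched record therefore pay for a full pass of training. We show that the cost can instead be proportional to the number of changed *entries*. For logistic regression with any fixed regularization, we give a scheme that trains in nearly linear time, attains the statistical error $O(1/n)$, and unlearns an entry of a standardized feature in polylogarithmic expected time. Unlearning is exact: after any number of requests, the model and all auxiliary state equal the result of retraining. Revoking all features one by one takes nearly linear time in total. Making the model $R$ times more accurate than its sampling error raises the time per entry to $\tilde O(R)$, and we prove a matching lower bound that holds even for approximate unlearning. The scheme extends to smooth non-convex networks, where its cost is governed by the influence of the edit on the training trajectory.

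## I. Introduction

Sensitive information does not always arrive as a separate record. An address may occur in thousands of messages, and a protected attribute may occur in every row of a table. Warnecke, Pirch, Wressnegger and Rieck [1] therefore proposed to unlearn *features and labels*. They observe that such requests can affect many data points while changing very little of the data.

Their algorithms exploit this observation only in part. The first-order update computes a gradient for every affected record, and the second-order update also needs a Hessian. For one feature of a dense $n\times d$ table, both take $\Omega(nd)$ time, although only $n$ entries change. Moreover, the guarantee is approximate, weakens with every request, and requires strong convexity.

The obstacle appears inherent. Changing one entry changes the prediction on its record, and hence all $d$ coordinates of that record's gradient. This changes the next iterate, and with it every later prediction.

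In this paper, we remove the obstacle. We train by stochastic gradient descent and round the back-propagated errors at random. An edit then changes few rounded errors in expectation. We bound the cascade that these changes cause, and we build a data structure that locates them without inspecting the other steps. For fixed regularization, revoking a standardized feature takes $\tilde O(n)$ expected time in any dimension, and the result is identical to retraining.

**Contributions.**

1. *Exact unlearning in nearly linear time in the edit.* For smooth convex linear models with fixed regularization, an entry costs polylogarithmic time and a label costs about as much as reading its record. Accuracy does not deteriorate over time (Theorem 3).

2. *Cost bounded by influence.* For any smooth network with a linear first layer, we bound the unlearning time by the distance between the old and the new trajectory (Theorems 1 and 2). For small edits, a first-order update is already exact with high probability, without convexity (Theorem 4).

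3. *The optimal price of accuracy.* For fixed regularization and root-mean-square error $\alpha\le n^{-1/2}$, the worst-case time per entry is $\tilde\Theta(1/(\alpha\sqrt n))$. A polynomial dependence on the regularization is also necessary (Theorems 3 and 5).

**Roadmap.** Sections II and III cover earlier work and the setting. Sections IV and V describe the scheme, and Sections VI and VII state the upper and lower bounds. Section VIII discusses limitations and Section IX concludes. All proofs are in the appendix.

## II. Related Work

**Machine unlearning.** Summation forms [2] and sharding [3] provide exact removal of records. Certified removal relaxes exactness to indistinguishability [4–6], and [1] extends it to features and labels. Ullah et al. [7] obtain exact unlearning by coupling training runs. Ullah and Arora [8] improve this to $\tilde O(n^{3/4})$ gradients per deleted record for smooth generalized linear models, at the optimal unregularized risk. Recent work studies optimal utility [9], sequential Newton updates [10], and quantized sufficient statistics [11].

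These methods work on whole records. For least squares, a feature can also be revoked from the Gram matrix. For logistic regression, we know of no earlier method, exact or certified, that maintains statistical accuracy under arbitrary edits in time nearly linear in the number of changed entries.

**Rounding and stability.** Ginart et al. [12] round the iterates of $k$-means to a random lattice, so that most deletions leave them unchanged, and retrain otherwise. This is the closest precursor of our approach. We round errors instead of iterates and repair each change locally. Unbiased rounding of gradients is standard [13]. Our stability analysis adapts the co-coercivity argument of Hardt et al. [14] to discontinuous updates. Subtracting recorded updates, as in Theorem 4, was proposed as a heuristic by Graves et al. [15].

**Dynamic algorithms.** We borrow three ideas: history independence through change propagation [16], certificates that signal their own failure [17], and dividing the slack of a sum among its terms [18]. Jiang et al. [19] separate low from high accuracy for dynamic least squares under row updates. Like our Theorem 6, their separation uses the OMv conjecture [20].

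## III. Problem Setting and Threat Model

**Data.** A dataset $D$ has $n$ records $(x,y)$ with $x\in\mathbb R^d$. Every $x$ has at most $s\le d$ nonzero entries, Euclidean norm $\|x\|\le1$, and $|x[j]|\le m_j$ for fixed ranges $m_j\le1$. The data is *standardized* if $m_j=s^{-1/2}$ for all $j$. After rescaling, this covers dense tables with bounded attributes ($s=d$) and binary bags of at most $s$ words.

**Requests.** A request turns $D$ into a dataset $D'$ that obeys the same bounds. It may replace entries, labels, whole records or whole features. As in [1], a feature is revoked by setting it to zero. Any change of feature values can be split into admissible single-entry edits by first making those that decrease a magnitude.

**Threat model.** After a request, an adversary may inspect everything the provider stores. We therefore strengthen the certification of [1] to the entire state.

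**Definition 1.** Let $\mathcal A(D,\omega)$ be the state, including the model, produced by training with random seed $\omega$. An unlearning method $\mathcal U$ is *exact* if, for every request $D\to D'$ and every $\omega$,
$$\mathcal U\big(\mathcal A(D,\omega),\,D\to D'\big)=\mathcal A(D',\omega).$$

Exactness implies $(\epsilon,\delta)$-certified unlearning with $\epsilon=\delta=0$, and it is preserved over any sequence of requests. Bounds on time and accuracy are expectations over $\omega$, for requests chosen independently of $\omega$. States are compared as abstract data structures, ignoring memory addresses. Arithmetic operations, rounding, and evaluations of the loss derivative have unit cost.

## IV. Unlearning with Rounded Errors

### A. Learning Models

The parameters $\theta$ are divided into $h$ *units*. A first-layer unit has $d$ weights and takes $x$ as input. Its $j$-th weight is *attached* to feature $j$. Every other trainable parameter forms its own unit, with constant input $1$. Writing $x[p]$ for the input of parameter $p$, unit $k$ computes
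$$z[k]=\sum_{p\in k}\theta[p]\,x[p].$$
Thus $z=X\theta$ for a matrix $X$ of operator norm at most one. The loss of the record is $\ell(z,y)$. Linear models have $h=1$. We treat $h$ as a constant, and all hidden factors are polynomial in it.

We assume that $|\partial_k\ell|\le1$ and that $\nabla\ell$ is $\beta$-Lipschitz in $z$, where $\beta\ge1$. Let $\rho\in[0,\beta]$ be such that $\ell(z,y)+\frac\rho2\|z\|^2$ is convex. Convex losses have $\rho=0$, and $\rho=\beta$ is always valid. For $0\le\lambda\le1$, the objective is
$$L(\theta;D)=\frac1n\sum_{i=1}^n\ell(X_i\theta,y_i)+\frac\lambda2\|\theta\|^2 .$$

### B. Training

Training has rounds $t=0,\dots,T-1$, each consisting of $b$ *visits* to records. Either every visit draws an independent uniform record, or $b=n$ and every round visits each record once. There are $N=Tb$ visits, and we assume $N\ge n$.

Fix an integer precision $K\ge1$ and a step size $\eta\le1/(16\beta)$. Put
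$$\mu=\eta/b,\qquad q=1-\eta\lambda,\qquad \tau=\eta T=\mu N,$$
and assume $\tau\ge1$. Each visit $v$ has an independent uniform $U_v\in[0,1)^h$. Round $t$ computes
$$g_v=\nabla\ell(X_v\theta_t,y_v),\qquad a_v=\frac{\lfloor Kg_v+U_v\rfloor}{K},\qquad \theta_{t+1}=q\theta_t-\mu\sum_{v\text{ in round }t}X_v^\top a_v, \tag{1}$$
with coordinatewise floors. The model is $\theta_T$. Since $a_v$ is an unbiased estimate of $g_v$, this is an ordinary stochastic gradient method.

The initialization is independent of the data and satisfies $|\theta_0[p]|\le m_j$ for weights attached to feature $j$. Because $\|a_v\|_\infty\le1$, these weights always obey
$$|\theta_t[p]|\le(1+\tau)m_j\le2\tau m_j. \tag{2}$$

### C. The Influence of a Request

For a visit $v$ in round $t$, the *contribution* of parameter $p$ is $c_{v,p}=\theta_t[p]x_v[p]$. Run (1) on $D$ and on $D'$ with the same seed, and mark the second run by primes. Define
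$$A_v=\sum_p|c'_{v,p}-c_{v,p}|,\qquad I_v=\min\{1,\;K\beta A_v+\mathbf 1[y'_v\ne y_v]\},\qquad I=\sum_v I_v .$$
We call $I$ the *influence* of the request. It is used only in the analysis.

## V. Update Steps for Unlearning

### A. Certificates

A rounded error can usually be determined from a coarse approximation of $z$. We store the coarsest approximation that suffices.

Let $H=\lceil\log_2(2Ns)\rceil$ and $\Lambda=\log_2(2Nd)$. Each visit has a further independent uniform offset $V_v\in[0,1)$. For levels $1\le l<H$, set
$$\gamma_l=\frac{2^{-l}}{K\beta hs},\qquad r_{v,l}(c)=\gamma_l\big(\lfloor c/\gamma_l+2^lV_v\rfloor-\lfloor2^lV_v\rfloor\big).$$
At the last level, let $r_{v,H}(c)=c$. These maps are monotone and fix zero, and $|r_{v,l}(c)-c|\le\gamma_l$ for $l<H$. The grids are nested, so the value at one level determines the values at all smaller levels.

A *cell* is a pair $(v,p)$ with $x_v[p]\neq0$. A visit has at most $hs$ cells. Hence the approximations $z_{v,l}[k]=\sum_{p\in k}r_{v,l}(c_{v,p})$ satisfy
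$$K\,\|\nabla\ell(z_{v,l},y_v)-g_v\|_\infty\le 2^{-l}.$$
For $l<H$, the integer $Ka_v[k]$ therefore lies between the two *test values*
$$\big\lfloor K\,\partial_k\ell(z_{v,l},y_v)+U_v[k]\pm2^{-l}\big\rfloor .$$
The level is *decisive* if the two values agree for every $k$, in which case it determines $a_v$. The *depth* $l_v$ is the first decisive level, or $H$ if there is none. The *certificate* of cell $(v,p)$ asserts that $r_{v,l_v}(c_{v,p})$ equals its stored value.

### B. Finding Failed Certificates

For a visit $v$ in round $t$, let $w_{v,p}=-\mu q^{-t-1}a_v[k]x_v[p]$, where $k$ is the unit of $p$. Then
$$\theta_t[p]=q^t\Big(\theta_0[p]+\sum_{v\text{ before round }t}w_{v,p}\Big).$$
By monotonicity, each certificate states that a prefix sum lies in an interval.

For each parameter $p$, we keep a binary trie with two leaves per cell. The *check leaf* holds the interval and has summand zero. The *write leaf* holds the summand $w_{v,p}$ and has interval $\mathbb R$. Leaves are ordered by round, then checks before writes, then by visit.

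Each node stores the sum $\Sigma$ of its summands and the interval $J$ of incoming prefix sums for which all its checks pass. These values obey
$$\Sigma=\Sigma_{\rm left}+\Sigma_{\rm right},\qquad J=J_{\rm left}\cap(J_{\rm right}-\Sigma_{\rm left}).$$
Changing a leaf, computing a prefix sum, and finding the first failed check each follow one path and take $O(\Lambda)$ time.

The state consists of:

- the seed, the model, and the dataset indexed by record and by feature;
- the list of visits of each record;
- for each visit, $a_v$, $l_v$, and its rounded contributions, sums and test values up to level $l_v$;
- the tries.

To *build* a visit is to read its weights from the tries, compute its stored values, and write its leaves. This takes $O(s\Lambda)$ time. Training builds all visits in order.

### C. The Update

**Algorithm 1.** Edit the stored dataset. Maintain a priority queue containing the unprocessed visits to edited records and the first failed check of each trie. While it is nonempty, process its earliest visit $v$ as follows.

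1. For each cell of $v$ that is edited, new, removed or failed, recompute its rounded contributions up to level $l_v$. Adjust the sums $z_{v,l}$ accordingly.
2. Recompute the test values at these levels, using the new label.
3. If $l_v<H$ and no test value has changed, rewrite only the leaves of the cells from Step 1. Otherwise, rebuild $v$.
4. For each modified trie, refresh its queue entry and read $\theta_T[p]$ from its root.

## VI. Exact Unlearning of Features and Labels

We first show that the algorithm pays only for the edit and its influence. Convexity is not needed.

**Theorem 1.** *Algorithm 1 is exact. Training takes $O(Ns\Lambda+d)$ time and memory. A request that changes $M\ge1$ entries or labels takes expected time*
$$O\big(\Lambda MN/n+\Lambda^2s\,\mathbb E I\big).$$

It remains to bound the influence. Ordinary stability bounds do not apply, because (1) is discontinuous: an arbitrarily small edit can change a rounded error, which can then change others. The next theorem controls this cascade.

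**Theorem 2.** *Let $\Gamma=(\beta\tau)^{3/2}e^{3\rho\tau}$.*

1. *Replacing one label or record has $\mathbb EI=O(K\Gamma N/n)$.*
2. *Replacing one entry of feature $j$ has $\mathbb EI=O(K\Gamma\beta\tau\, m_j^2\,N/n)$.*
3. *Rewriting a set $F$ of features arbitrarily has $\mathbb EI=O\big(\Gamma\,(1+KN\sum_{j\in F}m_j^2)\big)$.*

The square on $m_j$ is essential. On standardized data, $m_j^2=1/s$ cancels the factor $s$ in Theorem 1. For convex losses the exponential factor also disappears, which gives our main result. Let $\theta^*$ be the minimizer of $L$ on the current dataset, and let $\tilde O$ hide powers of $\log(2ndR)$.

**Theorem 3.** *Consider a linear model with a convex loss whose derivative is $1$-Lipschitz and bounded by one, such as logistic regression. Let the data be standardized, $1/n\le\lambda\le1$, $R\ge1$, and $C=\min\{R^2,R/\sqrt\lambda\}$. There is an exact unlearning scheme whose model satisfies*
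$$\mathbb E\|\theta_T-\theta^*\|^2\le\frac1{R^2\lambda^2n} \tag{3}$$
*initially and after every request. Training takes $\tilde O(R^2ns+d)$ time and memory. The expected unlearning time is*

1. *$\tilde O(C\lambda^{-5/2})$ for an entry;*
2. *$\tilde O(C\lambda^{-3/2}s)$ for a label or record;*
3. *$\tilde O(C\lambda^{-3/2}(s+kn))$ for rewriting or revoking $k$ features.*

For independent records, $1/(\lambda^2n)$ is the standard bound on the mean squared distance from $\theta^*$ to the population minimizer. Constant $R$ thus corresponds to statistical accuracy. With constant $R$ and $\lambda$, any sequence of $M$ entry edits takes expected time $\tilde O(M)$. In particular, revoking every feature in turn takes $\tilde O(ns)$ expected time in total, and each intermediate model is an exact retraining.

Finally, small edits usually change no rounded error at all. The update then has a closed form, analogous to the first-order update of [1] but with the errors recorded during training.

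**Theorem 4.** *For any model of Section IV, convex or not, let a request change $M$ entries, in features $j_1,\dots,j_M$. Except with probability $\delta=O\big(K\beta\tau\frac Nn\sum_{i}m_{j_i}^2\big)$, retraining with the same seed gives*
$$\theta'_T=\theta_T-\mu\sum_{t=0}^{T-1}q^{T-1-t}\sum_{v\text{ in round }t}(X'_v-X_v)^\top a_v .$$
*Hence this update is $(0,\delta)$-certified for the request.*

This bound has no exponential factor. On dense standardized data, it is $O(K\beta\tau M/d)$ per pass of training.

## VII. Lower Bounds

The factor $R$ in Theorem 3 cannot be improved, and the dependence on $\lambda$ cannot be removed. This holds for every method that remains accurate, whether or not it certifies anything.

**Theorem 5.** *Let $1/n\le\lambda\le1$ and $R\ge340$. There are a standardized logistic regression dataset and a feature with $n$ nonzero entries such that any method satisfying (3) before and after revoking this feature changes $\Omega(nR/\lambda)$ weights in expectation.*

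For a model stored as an array, the optimal worst-case time per entry therefore lies between $\Omega(R/\lambda)$ and $\tilde O(R/\lambda^3)$.

One might hope to avoid this cost by representing the model implicitly. The *OMv conjecture* [20] rules this out. It states that, for every $\zeta>0$, no randomized word-RAM algorithm multiplies an $r\times r$ Boolean matrix by $r$ online vectors in time $O(r^{3-\zeta})$ with error probability at most $1/3$. Allowing polynomial preprocessing of the matrix gives an equivalent conjecture [20].

**Theorem 6.** *Assume the OMv conjecture, and fix $0<c\le1$ and $\zeta>0$. For standardized logistic regression with $\lambda=1$, no word-RAM data structure with polynomial preprocessing maintains a model with $\mathbb E\|\hat\theta-\theta^*\|^2\le n^{-1-c}$ while supporting entry edits and queries for single weights in expected time $O(n^{c/5-\zeta})$. This holds even if all edits concern one feature.*

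## VIII. Limitations

**Regularization and architecture.** The exponent of $1/\lambda$ remains open, and for very small $\lambda$ our bounds can exceed the cost of retraining. For non-convex losses, Theorem 2 grows exponentially in $\rho\tau$. The dependence on $h$ makes the bounds most useful when the first layer dominates the model. Hinge losses and ReLU activations must be smoothed.

**Stored data.** The scheme retains the current dataset. Unlearning without retained data is a different problem with its own memory barriers [21].

**Adaptive observers.** Definition 1 holds for every sequence of requests, but the time and accuracy bounds assume independence from the seed. As with retraining, earlier published models may reveal what was later removed.

**Implementation.** We count operations in exact arithmetic. We do not analyze finite precision and report no experiments.

## IX. Conclusion

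The cost of unlearning a feature need not include reprocessing the records that contain it. For regularized smooth linear models, exact unlearning is possible in time nearly proportional to the number of changed entries, for arbitrarily many requests. Statistical accuracy is the boundary of this regime: in the worst case, each further factor of accuracy costs the same factor in time.

## Appendix

Throughout, $\Delta$ denotes a primed quantity minus its unprimed counterpart. We repeatedly use one fact about rounding.

**Lemma 1.** *Let $W$ have a uniform fractional part, and let $Z=\lfloor u'+W\rfloor-\lfloor u+W\rfloor$. Then $\mathbb EZ=u'-u$ and*
$$\Pr[Z\ne0]\le\mathbb E|Z|=|u'-u|,\qquad \operatorname{Var}Z\le\min\{\tfrac14,|u'-u|\}.$$

*Proof.* By symmetry, assume $u'-u=k+f$ with an integer $k\ge0$ and $0\le f<1$. Then $Z-k$ is a Bernoulli variable with mean $f$. ∎

### A. Proof of Theorem 1

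*Exactness.* We use induction over the visits. Suppose that all visits before $v$ are stored as in $\mathcal A(D',\omega)$. Their checks then pass, and the prefix sums at the checks of $v$ give the weights $\theta'_t$. In particular, every failed check of $v$ is the first in its trie and appears in the queue.

Consider an unedited cell of $v$ whose check passes. Its rounded contribution at level $l_v$ is unchanged. By nesting, so are those at smaller levels. Hence Steps 1 and 2 give the correct sums and test values for $D'$ up to level $l_v$.

If $l_v<H$ and no test value changes, then the depth and $a_v$ are unchanged. Only the leaves treated in Step 3 need rewriting. Otherwise, rebuilding produces the correct visit by definition. If $v$ has no edit and no failed check, all its stored values are already correct.

This completes the induction. The internal nodes and the model are functions of the leaves, and the queue ends empty. Thus the final state is $\mathcal A(D',\omega)$. The bound for training follows from the $N$ builds.

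*Time.* Each edited or failed cell costs $O(\Lambda)$, and a rebuild costs $O(s\Lambda)$. No visit costs more than $O(s\Lambda)$ in total. Edited cells cost $O(\Lambda MN/n)$ in expectation. A visit whose label changes has $I_v=1$ and is covered by the claimed bound.

Fix a visit $v$ with unchanged label, and condition on the schedule and all earlier rounds. This fixes all $c_{v,p}$ and $c'_{v,p}$, while $U_v$ and $V_v$ remain independent and uniform. For any $V_v$, Lemma 1 shows that level $l$ is indecisive with probability at most $2h2^{-l}$. The old depth therefore satisfies
$$\Pr[l_v\ge l\mid V_v]\le4h2^{-l}. \tag{4}$$
In particular, all visits of depth $H$ together cost $O(N2^{-H}s\Lambda)=O(\Lambda)$ in expectation.

For $l<H$, the event $r_{v,l}(c_{v,p})\ne r_{v,l}(c'_{v,p})$ depends only on $V_v$. It has probability at most $|\Delta c_{v,p}|/\gamma_l$. By (4), the expected number of unedited cells that fail at a depth below $H$ is at most
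$$\sum_{l<H}\sum_p4h2^{-l}\,\frac{|\Delta c_{v,p}|}{\gamma_l}=O(HsK\beta A_v).$$

A rebuild at a depth below $H$ requires a changed test value. Lemma 1, applied to $2^lV_v$, gives $\mathbb E\|\Delta z_{v,l}\|_1\le A_v$. Applied to $U_v$, it bounds the probability that a test value changes at level $l$ by
$$2K\,\mathbb E\|\nabla\ell(z'_{v,l},y_v)-\nabla\ell(z_{v,l},y_v)\|_1\le2K\beta\sqrt h\,A_v .$$
Summing over levels, failures and rebuilds at depths below $H$ have expected cost $O(\Lambda^2sK\beta A_v)$. They also cost at most $O(s\Lambda)$, so their expected cost is $O(\Lambda^2sI_v)$. Summing over visits proves the theorem. ∎

### B. Bounding the Cascade

Fix the schedule. We allow a *run* to use an arbitrary admissible record at each visit, fixed independently of the $U_v$. All runs share the same $U_v$.

**Lemma 2.** *Consider two runs, conditioned on the rounds before $t_0$. Suppose their labels agree from round $t_0$ on. Let $\Pi$ be a coordinate projection. Suppose that vectors $Q_t=\Pi Q_t$, determined by the rounds before $t$, satisfy for all $t\ge t_0$*
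$$Q_{t+1}=qQ_t-\mu\sum_{v\text{ in round }t}\Pi X_v^\top\Delta a_v,\qquad \sum_p\big|\Delta c_{v,p}-Q_t[p]x_v[p]\big|\le\varepsilon,$$
*the latter for every visit $v$ in round $t$. Then*
$$\mathbb E\sum_{v\text{ in rounds}\ \ge t_0}I_v=O\Big(\Gamma\Big(1+\frac K\mu\big(\|Q_{t_0}\|+\varepsilon\big)\Big)\Big).$$

*Proof.* The function $\ell+\frac\rho2\|z\|^2$ is convex and $2\beta$-smooth. Co-coercivity of its gradient gives
$$\langle\Delta g_v+\rho\Delta z_v,\Delta z_v\rangle\ge\frac{\|\Delta g_v+\rho\Delta z_v\|^2}{2\beta}.$$
Using $\|u+u'\|^2\ge\frac12\|u\|^2-\|u'\|^2$ and $\rho\le\beta$, we get
$$\langle\Delta g_v,\Delta z_v\rangle\ge\frac{\|\Delta g_v\|^2}{4\beta}-\frac{3\rho}2\|\Delta z_v\|^2 .$$
By assumption, $\|\Delta z_v-X_vQ_t\|\le\varepsilon$, so $\|\Delta z_v\|^2\le2\|Q_t\|^2+2\varepsilon^2$. Also $\varepsilon\|\Delta g_v\|\le\|\Delta g_v\|^2/(8\beta)+2\beta\varepsilon^2$. Together these give
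$$-\langle\Delta g_v,X_vQ_t\rangle\le-\frac{\|\Delta g_v\|^2}{8\beta}+3\rho\|Q_t\|^2+5\beta\varepsilon^2. \tag{5}$$

Let $\mathbb E_t$ denote expectation given the rounds before $t$. Under this conditioning, the $\Delta a_v$ of round $t$ are independent. By Lemma 1, each has mean $\Delta g_v$ and total variance at most $\sqrt h\|\Delta g_v\|/K$. Hence
$$\mathbb E_t\|Q_{t+1}\|^2\le\|Q_t\|^2+\sum_v\Big(-2q\mu\langle\Delta g_v,X_vQ_t\rangle+\mu^2b\|\Delta g_v\|^2+\frac{\mu^2\sqrt h}K\|\Delta g_v\|\Big).$$
Apply (5), with $\frac12\le q\le1$ and $\mu b\le1/(16\beta)$. The terms that involve $\Delta g_v$ total at most
$$-\frac{\mu}{16\beta}\|\Delta g_v\|^2+\frac{\mu^2\sqrt h}{K}\|\Delta g_v\|\le\frac{4\beta h\mu^3}{K^2}.$$
Summing over the $b$ visits yields
$$\mathbb E_t\|Q_{t+1}\|^2\le(1+6\eta\rho)\|Q_t\|^2+10\eta\beta\big(\varepsilon^2+h\mu^2/K^2\big).$$
By iteration and Jensen's inequality, for all $t\ge t_0$,
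$$\mathbb E\|Q_t\|\le e^{3\rho\tau}\Big(\|Q_{t_0}\|+\sqrt{10\beta\tau}\,\big(\varepsilon+\sqrt h\,\mu/K\big)\Big).$$
Finally, Cauchy–Schwarz gives $A_v\le\sqrt h\|Q_t\|+\varepsilon$. Sum $I_v\le K\beta A_v$ over at most $N=\tau/\mu$ visits and use $\beta\tau\ge1$. ∎

### C. Proofs of Theorems 2 and 4

For a fixed seed, $I$ satisfies the triangle inequality as a function of two runs. In Cases 1 and 2, we may therefore change the visits to the edited record one at a time. Their expected number is $N/n$. It suffices to analyze a change at a single visit $v^*$, say in round $u$.

*Case 1.* Up to and including round $u$, only $v^*$ contributes to $I$, and it contributes at most one. Apply Lemma 2 with $t_0=u+1$, $Q_t=\Delta\theta_t$, $\Pi$ the identity, and $\varepsilon=0$. Since $\|Q_{u+1}\|\le2\sqrt h\mu$, we obtain $\mathbb EI=O(K\Gamma)$.

*Case 2.* We separate the direct effect of the edit from the cascade. Let $S_t=0$ for $t\le u$, and
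$$S_t=-\mu q^{t-u-1}(X'_{v^*}-X_{v^*})^\top a_{v^*}\qquad(t>u).$$
This vector is supported on weights attached to $j$, and its entries have magnitude at most $2\mu m_j$. The remainder $Q_t=\Delta\theta_t-S_t$ satisfies $Q_0=0$ and
$$Q_{t+1}=qQ_t-\mu\sum_{v\text{ in round }t}X_v'^{\top}\Delta a_v .$$
After round $u$, the hypotheses of Lemma 2 hold with $\Pi$ the identity and $\varepsilon=2h\mu m_j^2$.

Let $\sigma\ge u$ be the first round with some $\Delta a_v\ne0$, or $\infty$ if there is none. For $t\le\sigma$ we have $Q_t=0$. By (2), $A_{v^*}\le4h\tau m_j^2$. Every other visit in these rounds has $A_v\le\varepsilon$. Thus, for every seed,
$$\sum_{v\text{ in rounds}\ \le\sigma}A_v\le6h\tau m_j^2, \tag{6}$$
and these rounds contribute $O(K\beta\tau m_j^2)$ to $I$.

Let $Z=K\sum_{v\text{ in round }\sigma}\|\Delta a_v\|_1$, with $Z=0$ if $\sigma=\infty$. Whenever $\sigma$ is finite, $Z\ge1$. The event $\{\sigma\ge t\}$ is determined before round $t$. Lemma 1 and (6) therefore give
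$$\Pr[\sigma<\infty]\le\mathbb EZ=K\,\mathbb E\sum_{v\text{ in rounds}\ \le\sigma}\|\Delta g_v\|_1=O(K\beta\tau m_j^2). \tag{7}$$

If $\sigma$ is finite, then $\|Q_{\sigma+1}\|\le\mu Z/K$. Condition on the history through round $\sigma$ and apply Lemma 2. The later rounds contribute
$$O(\Gamma)\cdot\mathbb E\big[\mathbf 1[\sigma<\infty]\,(1+Z+2hKm_j^2)\big]=O(K\Gamma\beta\tau m_j^2).$$

*Case 3.* Here we compare the runs on $D$ and $D'$ directly. Let $\Pi$ erase the weights attached to $F$, and set $Q_t=\Pi\Delta\theta_t$. The two runs have the same inputs on all other parameters. By (2), Lemma 2 applies with $t_0=0$, $Q_0=0$ and $\varepsilon=4h\tau\sum_{j\in F}m_j^2$. Since $\tau/\mu=N$, this completes the proof of Theorem 2. ∎

*Proof of Theorem 4.* Pass from $D$ to $D'$ by changing one entry at one visit at a time, in an admissible order. Apply (7) to each change, take a union bound, and average over the schedule. Except with the stated probability, no rounded error changes. On this event, unrolling (1) for both runs gives the formula. The coupling bounds the total variation distance between the updated and the retrained model by $\delta$. ∎

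### D. Proof of Theorem 3

Take $h=\beta=1$, $\rho=0$, $\theta_0=0$, and $T=\lceil\ln(4nR^2)/(\eta\lambda)\rceil$. Then $1\le\tau=\tilde O(1/\lambda)$ and $\Gamma=\tilde O(\lambda^{-3/2})$.

The objective is $\lambda$-strongly convex and $2$-smooth. An exact gradient step thus contracts the distance to $\theta^*$ by a factor $1-\eta\lambda$. Stationarity gives $\|\theta^*\|\le1/\lambda$. If the unbiased gradient estimate in (1) has variance at most $\nu$, then
$$\mathbb E\|\theta_{t+1}-\theta^*\|^2\le(1-\eta\lambda)\,\mathbb E\|\theta_t-\theta^*\|^2+\eta^2\nu,$$
and consequently
$$\mathbb E\|\theta_T-\theta^*\|^2\le\frac1{4R^2\lambda^2n}+\frac{\eta\nu}\lambda .$$

- If $R\le\lambda^{-1/2}$, use $b=K=1$ and $\eta=1/(16\lambda nR^2)$. Then $\nu\le1$ and $N/n=\tilde O(R^2)$.
- If $R>\lambda^{-1/2}$, use full batches, $\eta=1/16$ and $K=\lceil R\sqrt\lambda\rceil$. Only rounding contributes variance, so $\nu\le1/(4K^2n)$. Here $N/n=\tilde O(1/\lambda)$.

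In both cases, (3) holds, $KN/n=\tilde O(C)$, and $N/n=\tilde O(R^2)$. The time and memory bounds follow from Theorems 1 and 2 with $m_j^2=1/s$. By exactness, the state after every request is that of a fresh training run, so all bounds persist. ∎

### E. Proofs of the Lower Bounds

All labels are positive and $\ell(z)=\ln(1+e^{-z})$. Let $\varphi(z)=1/(1+e^z)$. Then $|\varphi'|\le1/4$ everywhere, and $|\varphi'|\ge1/6$ on $[0,1]$. The minimizer satisfies
$$\theta^*=\frac1{\lambda n}\sum_i\varphi(\langle\theta^*,x_i\rangle)\,x_i. \tag{8}$$

*Proof of Theorem 5.* Let $s=\lfloor R/(170\lambda)\rfloor$, so that $s\ge2$ and $s\lambda\ge1$. Every record has the value $s^{-1/2}$ in one shared feature and in $s-1$ features of its own. The request revokes the shared feature.

By symmetry and uniqueness, all records have the same margin $\langle\theta^*,x_i\rangle$. Call it $z$ before the request and $z'$ afterwards. Equation (8) gives
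$$z'(1+e^{z'})=\frac{s-1}{s\lambda n},\qquad z(1+e^z)=\frac{s-1}{s\lambda n}+\frac1{s\lambda}\le2 .$$
Both margins lie in $[0,1]$, where the derivative of $z(1+e^z)$ is less than $7$. Hence $z-z'\ge1/(7s\lambda)$. Each private weight equals $\varphi(z)/(\lambda n\sqrt s)$ before the request and $\varphi(z')/(\lambda n\sqrt s)$ afterwards. It therefore moves by at least
$$\kappa=\frac1{42\,s^{3/2}\lambda^2n}.$$

A private weight that the method leaves unchanged contributes at least $\kappa^2/2$ to the sum of the two squared errors. By (3), the expected number of such weights is at most
$$\frac4{R^2\lambda^2n\kappa^2}=7056\Big(\frac{s\lambda}R\Big)^2ns\le\frac{ns}4 .$$
There are $n(s-1)\ge ns/2$ private weights. Thus at least $ns/4=\Omega(nR/\lambda)$ of them change in expectation. ∎

*Proof of Theorem 6.* We may assume $\zeta\le c/5$. Split a Boolean $r\times r$ matrix into $k\times k$ blocks, padding if necessary. Put $n=2r^2/k$ and choose $k=\Theta(n^{c/5})$. Let $s=k+1$ and $u=s^{-1/2}$.

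Feature $0$ is shared. Half of the records have value $u$ in this feature and are zero elsewhere. For each block $G$, add one record $(G,i)$ per column and one feature $(G,j)$ per row, with entry $uG_{ji}$. When a query vector arrives, let $f$ be the part that multiplies $G$, and set feature $0$ of record $(G,i)$ to $uf_i$. This takes at most $n/2$ edits in total.

By (8), all weights are nonnegative and $u/8\le\theta^*[0]\le u/2$. Every other weight is at most $uk/n$, so these weights contribute at most $k/n$ to any margin. Put $\psi=\frac12-\varphi(u\theta^*[0])$, which is at least $u^2/48$. Applying (8) again gives
$$\Big|\frac nu\,\theta^*[G,j]-\frac12\sum_iG_{ji}+\psi\,(Gf)_j\Big|\le\frac{k^2}{4n}. \tag{9}$$

Query all weights of $\hat\theta$ and compute $\hat\psi$ from $\hat\theta[0]$. Estimate $(Gf)_j$ by the integer in $[0,k]$ nearest to
$$\frac1{\hat\psi}\Big(\frac12\sum_iG_{ji}-\frac nu\,\hat\theta[G,j]\Big),$$
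or by zero if $\hat\psi=0$. The row sums are precomputed.

By Markov's inequality, $|\hat\theta[0]-\theta^*[0]|\le k^{-2}$ except with probability $k^4n^{-1-c}=O(1/n)$. On this event, $\hat\psi=(1+O(k^{-3/2}))\psi$. By (9), the error before rounding is then at most
$$O(k^{-1/2})+O(k^3/n)+\frac{96n}{u^3}\,\big|\hat\theta[G,j]-\theta^*[G,j]\big| .$$
For large $n$, the estimate is correct whenever the weight has error at most $u^3/(400n)$. The remaining slack allows these calculations to use $O(\log n)$ bits. The accuracy assumption now bounds the expected number of wrong estimates by $O(n^{1-c}k^3)$.

We locate the wrong estimates with Freivalds' test [22]. During preprocessing, draw a uniform $\xi\in\{1,\dots,r^5\}^k$ and store $\xi^\top G$ for every block. Comparing $(\xi^\top G)f$ with the inner product of $\xi$ and the estimate takes $O(k)$ time per block. The estimates are independent of $\xi$, so a wrong block passes with probability at most $r^{-5}$. There are at most $r^3$ tests in total. Recomputing the rejected blocks takes expected time $O(n^{1-c}k^5)=O(n)$ per query.

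Adding the block products answers a query in expected time
$$O(n\cdot n^{c/5-\zeta})=O(r^2n^{-\zeta})=O(r^{2-\zeta}).$$
Stopping after a sufficiently large constant multiple of the resulting bound $O(r^{3-\zeta})$ keeps the error probability below $1/3$. This contradicts the OMv conjecture. ∎
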